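# Optimal Dimension–Regret Trade-offs for Multi-Label Classification from Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Agarwal showed that a multi-label loss of rank $r$ can be learned under class-conditional noise (CCN) with an $r$-dimensional convex surrogate. Their regret transfer bound requires an invertible noise matrix and grows with the norm of its inverse. We construct an $r$-dimensional convex surrogate for *every* noise matrix, with a regret bound equal to $O(\sqrt r)$ times a modulus of continuity $\omega$ of the noisy problem. For Hamming loss, no learner can improve on $\omega$ by more than a constant factor. We then determine how the factor multiplying $\omega$ depends on the surrogate dimension $k$. For Hamming loss on $s$ tags, the best worst-case factor is $\Theta(\sqrt{s/\ln k})$ throughout $s^2\le k\le 2^s$. For general rank-$r$ losses, the worst-case dimension needed for a factor of order $1/\beta$ is, up to factors polynomial in $r$ and $1/\beta$, the largest size of a rank-$r$ matrix with unit diagonal and off-diagonal entries in $[-\beta,\beta]$. Finally, for the $F_1$-measure under similar-tag switching noise (STSN), we obtain a bound that does not depend on the number of tags or groups.

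## 1 Introduction

Multi-label training data often contain wrong tags, and the number of possible label vectors is exponential in the number of tags. One would therefore like to correct for noise while learning only a few real-valued scores per instance. A regret transfer bound says how much accuracy on clean labels is guaranteed by a given accuracy on the noisy surrogate problem.

The closest earlier result is Theorem 3 of Zhang and Agarwal [29]. For a loss $\mathbf L=\mathbf A^\top\mathbf B+\mathbf 1\mathbf t^\top$ with inner dimension $r$ and an invertible noise matrix $\mathbf C$, their Noise-Corrected Output Coding (NCOC) algorithm satisfies

$$\mathrm{regret}^{\mathbf L}_D[\widehat h]\le 2\kappa\sqrt{2\,\mathrm{regret}^{\psi}_{\widetilde D}[\widehat f]},\qquad \kappa=\max_{\widehat y}\|\mathbf b_{\widehat y}\|_2\,\|\mathbf A\|_1\|(\mathbf C^\top)^{-1}\|_1. \tag{1}$$

The constant $\kappa$ diverges as $\mathbf C$ approaches a singular matrix, even when the lost information hardly affects the loss. In this paper we identify what should replace it, and how close a convex surrogate of a given dimension can come to that benchmark.

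| Noise model | Loss | Dimension | Bound at surrogate regret $\epsilon$ |
|---|---|---|---|
| Invertible CCN | Rank $r$ | $r$ | $2\kappa\sqrt{2r\epsilon}$ [29] |
| Invertible CCN | Rank $r$ | $r$ | $2\rho\sqrt\epsilon$, with $\rho\le\kappa$ |
| Any CCN | Rank $r$ | $r$ | $5.5\sqrt r\,\omega(\epsilon)$ |
| Any CCN | Hamming | $s^2\le k\le2^s$ | $O(\sqrt{s/\ln k})\,\omega(\epsilon)$, tight |
| STSN | $F_1$ | $sK+1$ | $2\sqrt\epsilon/\lambda$, tight |

Table 1: Regret bounds for $\epsilon\le1/4$, with surrogates scaled to be mixable (Section 2). The last four rows are proved here. "Tight" means optimal up to a constant factor in the worst case.

We make four contributions (see Table 1).

**1. Algorithms.** *Noise-Corrected Unbiased Coding* (NCUC) covers every invertible noise matrix. *Noise-Corrected Frame Coding* (NCFC) allows a controlled bias and covers every noise matrix.

**2. Regret transfer bounds.** NCUC improves the constant in (1). NCFC replaces it by the modulus $\omega$, with no increase in dimension.

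**3. Lower bounds.** We show that $\omega$ limits all learners for Hamming loss and, up to a polynomial factor, for $F_1$. We also show that the trade-off between dimension and regret achieved by NCFC is optimal among convex surrogates. In particular, $s$ scores suffice for consistency under Hamming loss and invertible noise, but a bound within a constant factor of the optimum can require $2^{\Omega(s)}$ scores.

**4. STSN.** We obtain a dimension-free $F_1$ bound for the noise model introduced in [29], when no group is a singleton.

**Related work.** Our results draw on four lines of research.

- **Learning from noisy labels.** Unbiased loss correction was developed in [17, 24] and applied to multi-label problems in [26, 29]. The upper bounds of van Rooyen and Williamson [24] require a left inverse of the channel, and their upper and lower bounds involve different quantities.

- **Estimating one linear functional.** The duality between a modulus of continuity and an optimally biased linear estimator is due to Donoho and Liu [7]; see also [11, 19, 20]. Lemma 1 is a version of this known principle. Our task is to correct exponentially many functionals with one low-dimensional convex loss.

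- **Surrogate design.** Convex calibration dimension [21] concerns exact consistency; recent results cover $F_1$ and Jaccard losses [27, 28]. We use the flat-subspace idea of [21] in dimensions where consistent surrogates already exist. Osokin et al. [18] stressed that transfer bounds must be compared at a common scale. Cao et al. [5] obtain linear transfer bounds for clean labels, and our derandomization follows theirs. Our surrogates borrow the form of the log-wealth loss [6].

- **Convex geometry.** We use John's theorem [10] as in the Kadec–Snobar bound [12]. Approximation of convex bodies by polytopes with few vertices was studied by Barvinok [2], and for the cube in [9, 15]. Low-rank perturbations of the identity were studied by Alon [1]. Our hard noise matrix is inspired by statistical-query lower bounds for parities [4, 13].

**Organization.** Sections 2 and 3 give background and intuition. Section 4 describes the algorithms, Section 5 states the bounds, Section 6 treats STSN, and Section 7 concludes. Proofs are deferred to the appendices.

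**Notation.** We write $|y|$ for the number of active tags in $y$, and $\delta_y$ for the point mass at $y$. Columns of $\mathbf A$ and $\mathbf B$ are $\mathbf a_y$ and $\mathbf b_{\widehat y}$. Matrix norms are induced norms, and squares of vectors are taken entrywise.

## 2 Preliminaries and background

**Noisy labels.** Let $\mathcal Y\subseteq\{0,1\}^s$ and let $D$ be a distribution on $\mathcal X\times\mathcal Y$. A clean label $y$ becomes $z$ with probability $c_{y,z}$, independently of the instance. The row-stochastic matrix $\mathbf C$ is known. The learner receives $m$ independent examples from the resulting distribution $\widetilde D$. A clean label distribution $\boldsymbol\eta$ corresponds to the noisy distribution $\mathbf p=\mathbf C^\top\boldsymbol\eta$.

**Losses.** We say that $\mathbf L$ has *rank $r$* if
$$\ell_{y,\widehat y}=\mathbf a_y\cdot\mathbf b_{\widehat y}+t_{\widehat y},\qquad \mathbf a_y,\mathbf b_{\widehat y}\in\mathbb R^r.$$
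Its columns are denoted $\boldsymbol\ell_{\widehat y}$. Hamming loss is $\|y-\widehat y\|_1/s$, always taken on $\mathcal Y=\{0,1\}^s$. It has rank $s$, with $\mathbf a_y=y$ and $\mathbf b_{\widehat y}=(\mathbf 1-2\widehat y)/s$. The $F_1$ loss is $\|y-\widehat y\|_1/(|y|+|\widehat y|)$, with $0/0=0$. It has rank $s^2+1$ [30].

**Surrogates and regret.** A *convex surrogate of dimension $k$* is a function $\psi:\mathcal Y\times\mathcal U\to\mathbb R$ that is bounded below and convex in its second argument, where $\mathcal U$ is a convex subset of a space of dimension at most $k$. A *decoder* maps each score to a distribution over predictions, and so turns $f:\mathcal X\to\mathcal U$ into a possibly randomized classifier $h_f$. Expected losses are written $\mathrm{er}^{\mathbf L}_D$ and $\mathrm{er}^\psi_{\widetilde D}$. Regret is the expected loss minus its infimum over all measurable functions.

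**A common scale.** Multiplying $\psi$ by a large number improves its transfer constant without making learning easier. We fix the scale by requiring $\psi$ to be *mixable* [25]: for every finite set of scores $\mathbf u_i$ and probability weights $\pi_i$, there is a score $\mathbf u$ with
$$e^{-\psi(z,\mathbf u)}\ge\sum_i\pi_ie^{-\psi(z,\mathbf u_i)}\qquad\text{for all }z.$$
For a convex mixable surrogate and any $f_1,\dots,f_M$, averaging the iterates of Vovk's aggregating algorithm [25] gives an $\widehat f$ with
$$\mathbf E\,\mathrm{er}^\psi_{\widetilde D}[\widehat f]\le\min_j\mathrm{er}^\psi_{\widetilde D}[f_j]+\frac{\ln M}{m}. \tag{2}$$
All such surrogates thus share the same statistical guarantee.

The NCOC surrogate is a sum of $r$ logistic losses with soft labels. It is mixable after division by $r$, because $e^{-\psi/r}$ is a weighted geometric mean of the predicted probabilities and their complements, and is therefore concave in them. This gives the first row of Table 1.

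## 3 Key ideas and intuition

**The modulus.** We measure closeness of noisy distributions by the triangular discrimination
$$\Delta(\mathbf p,\mathbf p')=\sum_z\frac{(p_z-p_z')^2}{p_z+p_z'}=\max_{\mathbf g\in[-1,1]^{\mathcal Y}}\big\{2\mathbf g\cdot(\mathbf p-\mathbf p')-\mathbf g^2\cdot(\mathbf p+\mathbf p')\big\}. \tag{3}$$
It is jointly convex, and satisfies $\|\mathbf p-\mathbf p'\|_1^2\le2\Delta$ and $\sum_z(\sqrt{p_z}-\sqrt{p'_z})^2\le\Delta$. Define
$$\omega(\epsilon)=\max\big\{(\boldsymbol\ell_{\widehat y}-\boldsymbol\ell_{\widehat y'})\cdot(\boldsymbol\eta-\boldsymbol\eta'):\ \Delta(\mathbf C^\top\boldsymbol\eta,\mathbf C^\top\boldsymbol\eta')\le\epsilon\big\}, \tag{4}$$
where the maximum is over predictions $\widehat y,\widehat y'$ and label distributions $\boldsymbol\eta,\boldsymbol\eta'$. This is the largest change in a comparison between two predictions that the noise can hide at resolution $\epsilon$. Mixing $\boldsymbol\eta$ and $\boldsymbol\eta'$ with a common distribution shows that
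$$\omega(\theta\epsilon)\ge\theta\,\omega(\epsilon)\qquad(0\le\theta\le1). \tag{5}$$
If $\omega(\epsilon)=0$ for some $\epsilon>0$, one fixed prediction is always optimal. We exclude this trivial case.

For example, take Hamming loss and flip only the first tag, with probability tending to $1/2$. Then $\kappa\to\infty$, whereas $\omega(\epsilon)\le2/s+\sqrt{2\epsilon}$.

**From one comparison to all of them.** Each loss difference has an estimator with bias $O(\omega)$ and variance $O(\omega^2/\epsilon)$. That estimator need not depend linearly on the loss difference, so using all of them can destroy the low rank. We instead correct a small family of directions and express the others as combinations with small $\ell_1$ norm. This norm is the factor lost in the regret bound.

## 4 Algorithms

### 4.1 A common form for the surrogates

Let $\mathcal B=\mathrm{conv}\{\mathbf b_{\widehat y}\}$. For $\mathbf b\in\mathcal B$, put
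$$t(\mathbf b)=\min\Big\{\sum_{\widehat y}\pi_{\widehat y}t_{\widehat y}:\ \pi\text{ a distribution on }\mathcal Y,\ \sum_{\widehat y}\pi_{\widehat y}\mathbf b_{\widehat y}=\mathbf b\Big\}. \tag{6}$$
This is a convex function. Both algorithms learn a score function from the noisy sample using a surrogate
$$\psi(z,\mathbf u)=\frac{t(\mathbf b(\mathbf u))+c(\mathbf u)}{\Lambda}-\ln\big(1-G_z(\mathbf u)\big). \tag{7}$$
Here $\Lambda>0$, the score set $\mathcal U$ is a polytope, and $\mathbf b(\cdot)$ is an affine map from $\mathcal U$ onto $\mathcal B$. The functions $c$ and $G_z$ are affine, with $|G_z|\le1/2$. The decoder samples from a basic optimal solution of (6) at $\mathbf b(\mathbf u)$, chosen by a fixed rule. Each algorithm takes a target surrogate accuracy $\epsilon>0$ as a parameter.

### 4.2 Invertible noise: NCUC algorithm

Suppose $\widetilde{\mathbf A}\mathbf C^\top=\mathbf A$, and let $\rho\ge\max_{\widehat y,z}|\mathbf b_{\widehat y}\cdot\widetilde{\mathbf a}_z|$. If $\mathbf C$ is invertible, we can take $\widetilde{\mathbf A}=\mathbf A(\mathbf C^\top)^{-1}$ and
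$$\rho=\max_{\widehat y}\|\mathbf b_{\widehat y}\|_\infty\|\widetilde{\mathbf A}\|_1\le\kappa.$$
For $\epsilon\le1/4$, NCUC uses (7) with
$$\mathcal U=\mathcal B,\quad \mathbf b(\mathbf u)=\mathbf u,\quad c=0,\quad \Lambda=\rho/\sqrt\epsilon,\quad G_z(\mathbf u)=\mathbf u\cdot\widetilde{\mathbf a}_z/\Lambda.$$

### 4.3 General CCN: NCFC algorithm

Write $\omega=\omega(\epsilon)$ and $\mathcal K=\mathcal B-\mathcal B$.

**Lemma 1 (Correcting one direction).** *For each $\mathbf v\in\mathcal K$, there are $\mathbf g\in[-1,1]^{\mathcal Y}$ and $c\in\mathbb R$ such that, for all $y$,*
$$(\mathbf C\mathbf g^2)_y\le\frac\epsilon2,\qquad \Big|c+\frac{2\omega}{\epsilon}(\mathbf C\mathbf g)_y-\mathbf v\cdot\mathbf a_y\Big|\le\frac\omega2.$$

An *$\alpha$-frame of dimension $k$* consists of vectors $\mathbf v_1,\dots,\mathbf v_n\in\mathcal K$ and a subspace $W\subseteq\mathbb R^n$ of dimension at most $k$, such that every point of $\mathcal K$ equals $\sum_iu_i\mathbf v_i$ for some $\mathbf u\in W$ with $\|\mathbf u\|_1\le\alpha$.

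For $0<\beta\le1/2$, let $N(r,\beta)$ be the largest order of a square matrix of rank at most $r$ with unit diagonal and all other entries in $[-\beta,\beta]$. A packing bound on the rows gives $N(r,\beta)\le5^r$.

**Lemma 2 (Frames).**

*(a) Every rank-$r$ loss has a $\sqrt r$-frame of dimension $r$.*

*(b) Every rank-$r$ loss has a $(2/\beta)$-frame of dimension $\lceil4rN(r,\beta)\ln(1+4/\beta)\rceil$.*

*(c) For $s\ge2$ and $s^2\le k\le2^s$, Hamming loss has an $O(\sqrt{s/\ln k})$-frame of dimension $k$.*

Parts (a) and (c) restate known geometric facts [10, 12, 9, 15]. We include short proofs.

Given a frame, obtain $(\mathbf g_i,c_i)$ by applying Lemma 1 to $\mathbf v_i$, and fix $\mathbf b_*\in\mathcal B$. NCFC uses (7) with
$$\mathbf b(\mathbf u)=\mathbf b_*+\sum_iu_i\mathbf v_i,\qquad \mathcal U=\{\mathbf u\in W:\|\mathbf u\|_1\le\alpha,\ \mathbf b(\mathbf u)\in\mathcal B\},$$
$$c(\mathbf u)=\sum_iu_ic_i,\qquad G_z(\mathbf u)=\frac1{2\alpha}\sum_iu_ig_{i,z},\qquad\Lambda=\frac{4\alpha\omega}{\epsilon}.$$

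## 5 Regret transfer bounds and optimality

**Theorem 3 (Regret bound for NCUC).** *The NCUC surrogate is convex, mixable and of dimension $r$. For every $D$ and $f$,*
$$\mathrm{regret}^{\mathbf L}_D[h_f]\le\rho\Big(\sqrt\epsilon+\frac{\mathrm{regret}^\psi_{\widetilde D}[f]}{\sqrt\epsilon}\Big).$$

At surrogate regret $\epsilon$ this is $2\rho\sqrt\epsilon$. It is smaller than the first row of Table 1 by a factor of at least $\sqrt{2r}$, and smaller than (1) even if NCOC is not rescaled.

Our main upper bound makes no assumption on the noise matrix.

**Theorem 4 (Regret bound for NCFC).** *Let $\mathbf C$ be any noise matrix, let $\epsilon>0$, and suppose $\mathbf L$ has an $\alpha$-frame of dimension $k$. The NCFC surrogate is convex, mixable and of dimension $k$. For every $D$ and $f$,*
$$\mathrm{regret}^{\mathbf L}_D[h_f]\le\alpha\,\omega(\epsilon)\Big(\frac32+\frac{4\,\mathrm{regret}^\psi_{\widetilde D}[f]}{\epsilon}\Big). \tag{8}$$
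*In particular, every rank-$r$ loss admits (8) with $k=r$ and $\alpha=\sqrt r$.*

Both theorems also hold when the two regrets are replaced by excess errors over an arbitrary score function $f'$ and its classifier $h_{f'}$. They therefore apply to restricted function classes. Given any $2^d$ classifiers $h_j$, running NCFC with $\epsilon=d/m$ and using (2) yields
$$\mathbf E\,\mathrm{er}^{\mathbf L}_D[\widehat h]\le\min_j\mathrm{er}^{\mathbf L}_D[h_j]+5.5\,\alpha\,\omega(d/m). \tag{9}$$

Whenever NCUC applies, (4) gives $\omega(\epsilon)\le2\rho\sqrt{2\epsilon}$. The bound (8) then tends to zero if $\epsilon\to0$ and the surrogate regret is $O(\epsilon)$.

**Deterministic classifiers.** A basic solution of (6) is supported on at most $r+1$ predictions. Choosing the most probable one multiplies the regret by at most $r+1$. For Hamming loss, rounding each tag to its more probable value multiplies the regret by at most $2$.

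We next show that the modulus is a limit on all learners.

**Theorem 5 (Lower bound for arbitrary learners).** *For every $\mathbf C$ and all integers $d,m\ge1$, there is a family of $2^d$ distributions on which every learner has worst-case expected regret at least*

*(a) $\omega(d/m)/64$ for Hamming loss;*

*(b) $\omega(d/m)/(832K)$ for $F_1$ loss, if $\mathcal Y$ is closed under deleting tags and $K=\max_{y\in\mathcal Y}|y|$.*

Thus, for every noise matrix, the $s$-dimensional NCFC guarantee for Hamming loss is within $O(\sqrt s)$ of the best guarantee of any learner.

To state the converse for surrogates, let $\Gamma_k(\mathbf L)$ be the infimum of all $\Gamma$ with the following property. For every $\mathbf C$ and $\epsilon>0$, some convex mixable surrogate of dimension $k$ and some decoder satisfy, for all $D$ and $f$,
$$\mathrm{regret}^\psi_{\widetilde D}[f]\le\epsilon\quad\Longrightarrow\quad\mathrm{regret}^{\mathbf L}_D[h_f]\le\Gamma\,\omega(\epsilon).$$
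The surrogate and decoder may depend on both $\mathbf C$ and $\epsilon$.

**Theorem 6 (Dimension–regret trade-off).**

*(a) For $s\ge2$ and $s^2\le k\le2^s$,*
$$\Gamma_k(\mathbf L^{\mathrm{Ham}})=\Theta\big(\sqrt{s/\ln k}\big),$$
*with absolute constants. For all $k\ge1$, we have $\Gamma_k(\mathbf L^{\mathrm{Ham}})\ge\frac1{88}\sqrt{s/\ln(16ks^3)}$.*

*(b) Let $0<\beta\le1/2$ and $N=N(r,\beta)$. If $k\ge4rN\ln(1+4/\beta)$, every rank-$r$ loss has $\Gamma_k(\mathbf L)\le11/\beta$. If $1\le k\le\beta^2N/4$, some rank-$r$ loss has $\Gamma_k(\mathbf L)\ge1/(80\beta)$.*

The hard instances in Appendix B.3 have invertible noise matrices and zero Bayes error, so they lie within the setting of (1). They also defeat convex surrogates with values in $[0,1]$, mixable or not, at surrogate regret $\sqrt\epsilon$.

For $r^{-1/2}\le\beta\le1/5$, random sign vectors and Alon's theorem [1] give
$$c_1\beta^2r\le\ln N(r,\beta)\le c_2\beta^2r\ln(1/\beta)$$
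for absolute constants $c_1,c_2>0$. Inserting the upper estimate into Lemma 2(b) recovers the order of Barvinok's polytope approximation bound [2]. Theorem 6(b) shows that the remaining logarithm is a question about $N(r,\beta)$ itself.

## 6 Similar-Tag Switching Noise (STSN) model

In the STSN model of [29], the tags form $K$ groups, and a label contains at most one tag from each group. Independently across groups, an active tag in group $i$ is replaced with probability $\sigma_i$ by a uniformly chosen other member of that group. We assume that all group sizes satisfy $n_i\ge2$, as in the Mediamill grouping of [29]. Put
$$\lambda_i=1-\frac{\sigma_in_i}{n_i-1},\qquad\lambda=\min_i|\lambda_i|,$$
and assume $\lambda>0$.

The matrix $\mathbf C$ is a Kronecker product with an eigenvalue $\prod_i\lambda_i$. The inverse norm in (1) is therefore at least $\prod_i|\lambda_i|^{-1}$. An intermediate estimate in the proof of (1) avoids this product, but retains a factor $\sqrt r$ under the scaling of Table 1. NCUC has neither dependence.

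**Theorem 7 (Dimension-free $F_1$ bound).** *Under this model, Theorem 3 holds for $F_1$ loss with $r=sK+1$ and $\rho=1/\lambda$. Hence, for $d\le m/4$, one can compete with any $2^d$ classifiers with expected excess error at most $2\lambda^{-1}\sqrt{d/m}$.*

*If a group of size two attains $\lambda$, there is a family of $2^d$ distributions on which every learner has worst-case expected regret at least $\frac14\min\{1,\lambda^{-1}\sqrt{d/(8m)}\}$.*

## 7 Conclusion

Low-rank multi-label losses admit $r$-dimensional convex surrogates whose regret is controlled by the modulus of the noisy problem, for any noise matrix. The price is a factor $O(\sqrt r)$. For Hamming loss, polynomially many scores reduce this factor by only order $\sqrt{\ln s}$, and reducing it to a constant requires exponentially many. It would be useful to find the corresponding sharp trade-off for $F_1$, and to identify further noise models whose codes can be computed efficiently.

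# Appendix

## A Supplement to Section 4

### A.1 Proof of Lemma 1

Put $\mu=\omega/\epsilon$. The entries of $\boldsymbol\eta-\boldsymbol\eta'$ sum to zero, so $\mathbf v\cdot\mathbf A(\boldsymbol\eta-\boldsymbol\eta')$ is a convex combination of the expressions in (4). By monotonicity of the modulus and (5), it is at most $\omega+\mu\Delta(\mathbf p,\mathbf p')$. Define
$$F(\mathbf g;\boldsymbol\eta,\boldsymbol\eta')=\mathbf v\cdot\mathbf A(\boldsymbol\eta-\boldsymbol\eta')-2\mu\,\mathbf g\cdot(\mathbf p-\mathbf p')+\mu\,\mathbf g^2\cdot(\mathbf p+\mathbf p').$$
By (3), $\min_{\mathbf g}F\le\omega$ for every pair $(\boldsymbol\eta,\boldsymbol\eta')$. The function $F$ is continuous, convex in $\mathbf g$ and affine in the pair, and both domains are compact and convex. The minimax theorem [23] gives one $\mathbf g\in[-1,1]^{\mathcal Y}$ with $F\le\omega$ for all pairs.

Write $e_y=\mathbf v\cdot\mathbf a_y-2\mu(\mathbf C\mathbf g)_y$. At point masses, the inequality reads
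$$e_y-e_{y'}+\mu(\mathbf C\mathbf g^2)_y+\mu(\mathbf C\mathbf g^2)_{y'}\le\omega. \tag{10}$$
Taking $y=y'$ proves the first claim. Dropping the nonnegative terms gives $\max_ye_y-\min_ye_y\le\omega$. Take $c$ to be the midpoint of this range. $\square$

### A.2 Proof of Lemma 2

The set $\mathcal K$ is a symmetric convex body in its span $E$, and $\dim E\le r$.

**Part (a).** John's theorem [10] gives an inner product on $E$ whose unit ball contains $\mathcal K$, unit vectors $\mathbf v_i\in\mathcal K$, and weights $w_i>0$, such that
$$\mathbf x=\sum_iw_i\langle\mathbf x,\mathbf v_i\rangle\mathbf v_i\qquad\text{for all }\mathbf x\in E.$$
Taking traces gives $\sum_iw_i=\dim E$. Let $W=\{(w_i\langle\mathbf x,\mathbf v_i\rangle)_i:\mathbf x\in E\}$. For $\mathbf x\in\mathcal K$, Cauchy–Schwarz gives
$$\sum_iw_i|\langle\mathbf x,\mathbf v_i\rangle|\le\Big(\sum_iw_i\Big)^{1/2}\langle\mathbf x,\mathbf x\rangle^{1/2}\le\sqrt r.$$

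**A sampling step.** Give $E$ the norm $\|\boldsymbol\theta\|_*=\max_{\mathbf v\in\mathcal K}\boldsymbol\theta\cdot\mathbf v$. Its unit sphere has a $(\beta/2)$-net $\Theta$ of size at most $(1+4/\beta)^r$. Suppose a random $\mathbf v\in\mathcal K$ satisfies
$$\mathbf P(|\boldsymbol\theta\cdot\mathbf v|\ge\beta)\ge q\quad\text{for all }\boldsymbol\theta\in\Theta,\qquad\text{and}\qquad kq\ge r\ln(1+4/\beta). \tag{11}$$
Since $|\Theta|(1-q)^k<1$, some $k$ draws satisfy $\max_i|\boldsymbol\theta\cdot\mathbf v_i|\ge\beta$ on all of $\Theta$. Then $\max_i|\boldsymbol\theta\cdot\mathbf v_i|\ge(\beta/2)\|\boldsymbol\theta\|_*$ on all of $E$. By separation, $\mathcal K\subseteq(2/\beta)\,\mathrm{conv}\{\pm\mathbf v_i\}$. This is a $(2/\beta)$-frame with $W=\mathbb R^k$.

**Part (b).** Write $N=N(r,\beta)$. For each $\boldsymbol\theta\in\Theta$, choose $\mathbf v_{\boldsymbol\theta}\in\mathcal K$ with $\boldsymbol\theta\cdot\mathbf v_{\boldsymbol\theta}=1$. We claim that some distribution on these vectors satisfies (11) with $q=1/(4N)$.

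Otherwise, the minimax theorem for finite games gives a distribution $\nu$ on $\Theta$ with
$$\mathbf P_{\boldsymbol\theta\sim\nu}\big(|\boldsymbol\theta\cdot\mathbf v_{\boldsymbol\theta'}|\ge\beta\big)<\frac1{4N}\qquad\text{for all }\boldsymbol\theta'\in\Theta.$$
Draw $\boldsymbol\theta_1,\dots,\boldsymbol\theta_{2N}$ independently from $\nu$. The matrix $(\boldsymbol\theta_i\cdot\mathbf v_{\boldsymbol\theta_j})_{i,j}$ has rank at most $r$ and unit diagonal. Its expected number of off-diagonal entries of magnitude at least $\beta$ is less than $N$. Fix an outcome with fewer than $N$ such entries, and delete one index for each. The remaining principal submatrix has order greater than $N$, contradicting the definition of $N$.

**Part (c).** After rescaling, $\mathcal K=[-1,1]^s$ and $\|\cdot\|_*=\|\cdot\|_1$. Set $\beta^2=\ln k/(4s)\le1/4$, and let $P$ be the uniform distribution on $\{\pm1\}^s$.

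Fix $\|\boldsymbol\theta\|_1=1$. Let $Q$ be the product distribution on $\{\pm1\}^s$ with means $\beta\,\mathrm{sign}(\theta_j)$. Under $Q$, the variable $S=\boldsymbol\theta\cdot\mathbf v-\beta$ is centered. Each coordinate has kurtosis at most $(1+3\beta^2)/(1-\beta^2)\le3$, so $\mathbf ES^4\le3(\mathbf ES^2)^2$. Hölder's inequality gives $\mathbf E|S|\ge\sqrt{\mathbf ES^2/3}$. Since $\mathbf ES_+=\mathbf E|S|/2$,
$$Q(S\ge0)\ge\frac{(\mathbf ES_+)^2}{\mathbf ES^2}\ge\frac1{12}.$$
Also $\mathbf E_P(dQ/dP)^2\le(1+\beta^2)^s\le k^{1/4}$. Cauchy–Schwarz now gives $P(S\ge0)\ge q:=k^{-1/4}/144$.

We have $kq\ge s^{3/2}/144$ and $4/\beta\le8\sqrt s$. Hence (11) holds once $s$ exceeds an absolute constant, giving $\alpha=4\sqrt{s/\ln k}$. For smaller $s$, use part (a). $\square$

## B Supplement to Section 5

### B.1 Proofs of Theorems 3 and 4

Both theorems follow from one lemma.

**Lemma 8.** *Every surrogate of the form (7) is convex and mixable. Suppose there are a function $e$ and numbers $\delta,v$ such that, for all $y$ and $\mathbf u$,*
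$$\big|c(\mathbf u)+\Lambda\,\mathbf E[G_{\widetilde Y}(\mathbf u)\mid y]-\mathbf b(\mathbf u)\cdot\mathbf a_y-e(y)\big|\le\delta,\qquad\mathbf E[G_{\widetilde Y}(\mathbf u)^2\mid y]\le v.$$
*Then, for all $f$ and $f'$,*
$$\mathrm{er}^{\mathbf L}_D[h_f]-\mathrm{er}^{\mathbf L}_D[h_{f'}]\le\Lambda\big(\mathrm{er}^\psi_{\widetilde D}[f]-\mathrm{er}^\psi_{\widetilde D}[f']\big)+2\delta+\Lambda v.$$

*Proof.* Both terms of (7) are convex. Call the first $\phi(\mathbf u)$. Given scores $\mathbf u_i$ with weights $\pi_i$, set
$$Z=\sum_i\pi_ie^{-\phi(\mathbf u_i)},\qquad\pi_i'=\frac{\pi_ie^{-\phi(\mathbf u_i)}}{Z},\qquad\bar{\mathbf u}=\sum_i\pi_i'\mathbf u_i.$$
Then
$$\phi(\bar{\mathbf u})\le\sum_i\pi'_i\phi(\mathbf u_i)=-\ln Z-\mathrm{KL}(\pi'\|\pi)\le-\ln Z.$$
Since $G_z$ is affine,
$$e^{-\psi(z,\bar{\mathbf u})}\ge Z\big(1-G_z(\bar{\mathbf u})\big)=\sum_i\pi_ie^{-\psi(z,\mathbf u_i)}.$$
This proves mixability.

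On the label $y$, the decoder has expected loss $\ell(y,\mathbf u)=\mathbf b(\mathbf u)\cdot\mathbf a_y+t(\mathbf b(\mathbf u))$. For $|w|\le1/2$ we have $w\le-\ln(1-w)\le w+w^2$. Therefore
$$-\delta\le\Lambda\,\mathbf E[\psi(\widetilde Y,\mathbf u)\mid y]-\ell(y,\mathbf u)-e(y)\le\delta+\Lambda v.$$
Apply the left inequality to $f(X)$ and the right inequality to $f'(X)$. Taking expectations and subtracting proves the claim. $\square$

For NCUC, the hypotheses hold with $e=0$, $\delta=0$ and $v=\epsilon$. Thus $2\delta+\Lambda v=\rho\sqrt\epsilon$.

For NCFC, the frame property makes $\mathbf b(\cdot)$ onto $\mathcal B$, and $\|\mathbf u\|_1\le\alpha$ gives $|G_z|\le1/2$. By Lemma 1 and the triangle inequality, the first hypothesis holds with $e(y)=-\mathbf b_*\cdot\mathbf a_y$ and $\delta=\alpha\omega/2$. By Lemma 1 and Minkowski's inequality, the second holds with $v=\epsilon/8$. Thus $2\delta+\Lambda v=\frac32\alpha\omega$.

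This proves the versions with an arbitrary comparator $f'$. For any deterministic classifier $h$, choose $f'$ with $\mathbf b(f'(x))=\mathbf b_{h(x)}$. By (6), the loss of $h_{f'}$ is no greater than that of $h$. Taking $h$ to be a Bayes classifier proves both theorems. Taking $h=h_j$ and using (2) proves (9). $\square$

### B.2 Proof of Theorem 5

Write $\mathrm{reg}(\boldsymbol\eta,\widehat y)=\boldsymbol\ell_{\widehat y}\cdot\boldsymbol\eta-\min_{\widehat y'}\boldsymbol\ell_{\widehat y'}\cdot\boldsymbol\eta$. We use the method of Assouad and Le Cam [3, 16].

**Lemma 9.** *Suppose $\Delta(\mathbf C^\top\boldsymbol\eta_+,\mathbf C^\top\boldsymbol\eta_-)\le d/(4m)$, and $\mathrm{reg}(\boldsymbol\eta_+,\widehat y)+\mathrm{reg}(\boldsymbol\eta_-,\widehat y)\ge\gamma$ for all $\widehat y$. Then there are $2^d$ distributions on which every learner has average expected regret at least $\gamma/4$.*

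*Proof.* Let $X$ be uniform on $\{1,\dots,d\}$. For $\xi\in\{+,-\}^d$, let the label distribution at $x$ be $\boldsymbol\eta_{\xi_x}$. Changing $\xi_x$ changes the law of one noisy example by at most $1/(4m)$ in squared Hellinger distance. By subadditivity, the two sample laws have total variation distance at most $1/2$. The two expected conditional regrets at $x$ therefore sum to at least $\gamma/2$. Average over $x$ and $\xi$. $\square$

Put $\omega_0=\omega(d/(4m))$, which is at least $\omega(d/m)/4$ by (5). Let $\boldsymbol\eta,\boldsymbol\eta'$ attain $\omega_0$. In each part we mix these with a common distribution, which does not increase $\Delta$.

**Part (a).** Let $\mathbf q,\mathbf q'$ be their tag marginals, so that $\omega_0=2\|\mathbf q-\mathbf q'\|_1/s$. Let $\boldsymbol\zeta$ be the product distribution with marginals $\mathbf 1-(\mathbf q+\mathbf q')/2$. Set
$$\boldsymbol\eta_+=(\boldsymbol\eta+\boldsymbol\zeta)/2,\qquad\boldsymbol\eta_-=(\boldsymbol\eta'+\boldsymbol\zeta)/2.$$
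Their marginals are $1/2\pm(q_j-q'_j)/4$. Either decision on tag $j$ incurs regret $|q_j-q'_j|/(2s)$ under one of them. Lemma 9 applies with $\gamma=\omega_0/4$.

**Part (b).** Any two labels are joined, through the empty label, by at most $2K$ single-tag changes. Hence there are $y_0$ and $y_1=y_0\cup\{j\}$ with
$$\big|(\boldsymbol\ell_{y_0}-\boldsymbol\ell_{y_1})\cdot(\boldsymbol\eta-\boldsymbol\eta')\big|\ge\omega_0/(2K).$$
We need two properties of the $F_1$ loss.

First, it equals $J/(2-J)$, where $J$ is the Jaccard distance, a metric [14]. On $[0,1]$ this function of $J$ is $2$-Lipschitz and at least $J/2$. Therefore
$$|\ell_{y,\widehat y}-\ell_{y,\widehat y'}|\le4\,\ell_{\widehat y,\widehat y'}. \tag{12}$$
Second, if $\widehat y$ differs from $y_0$ in $i\ge1$ tags, then
$$\ell_{y_0,\widehat y}\ge\frac{i}{2|y_0|+i}\ge\ell_{y_0,y_1}. \tag{13}$$

Put $\theta=1/13$ and
$$\bar{\boldsymbol\eta}=\theta(\boldsymbol\eta+\boldsymbol\eta')/2+w_0\delta_{y_0}+w_1\delta_{y_1},\qquad w_0+w_1=1-\theta.$$
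Choose $w_0,w_1$ so that $y_0$ and $y_1$ have equal risk under $\bar{\boldsymbol\eta}$. By (12), $|w_0-w_1|\le4\theta$, so both weights are at least $4\theta$. For $\widehat y\ne y_0$, (12) and (13) give
$$(\boldsymbol\ell_{\widehat y}-\boldsymbol\ell_{y_1})\cdot\bar{\boldsymbol\eta}\ge(w_1-4\theta)\,\ell_{y_1,\widehat y}\ge0.$$
Both $y_0$ and $y_1$ are thus optimal at $\bar{\boldsymbol\eta}$.

Set $\boldsymbol\eta_\pm=\bar{\boldsymbol\eta}\pm\theta(\boldsymbol\eta-\boldsymbol\eta')/2$. Compare any prediction with $y_0$ under one of these and with $y_1$ under the other. Its two regrets sum to at least
$$\frac\theta2\big|(\boldsymbol\ell_{y_0}-\boldsymbol\ell_{y_1})\cdot(\boldsymbol\eta-\boldsymbol\eta')\big|\ge\frac{\omega_0}{52K}.$$
Lemma 9 completes the proof. $\square$

### B.3 Proof of Theorem 6

The upper bounds follow from Theorem 4 and Lemma 2. For the lower bounds, we encode $n$ labels in nearly orthogonal noisy directions, of which a $k$-dimensional convex surrogate can detect only a small share.

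**Lemma 10.** *Let $\mathcal Z\subseteq\mathcal Y$ have size $n\ge4$, a power of $4$. Let $k\ge1$ and $\epsilon=k/(8n^2)$. There is an invertible noise matrix with the following properties.*

*(i) If $\Delta(\mathbf C^\top\boldsymbol\eta,\mathbf C^\top\boldsymbol\eta')\le\epsilon$, then $\mathbf x=\boldsymbol\eta-\boldsymbol\eta'$ satisfies*
$$\|\mathbf x_{\mathcal Y\setminus\mathcal Z}\|_1+\|\mathbf x_{\mathcal Z}\|_\infty\le8\sqrt{k/n}.$$

*(ii) Let $X=Y$ be uniform on $\mathcal Z$. For every convex mixable surrogate of dimension $k$, some constant score function has surrogate regret at most $\epsilon$. If the surrogate instead takes values in $[0,1]$, the same holds with $\sqrt\epsilon$.*

*Proof.* Let $\mathbf H$ be the Kronecker power of $\mathbf 1\mathbf 1^\top-2\mathbf I_4$ of order $n$. It is symmetric with entries $\pm1$, and satisfies $\mathbf H^2=n\mathbf I$ and $\mathbf H\mathbf 1=\sqrt n\,\mathbf 1$. Index its columns by $\mathcal Z$, and put
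$$\tau=\frac1{8\sqrt n},\qquad\mathbf h_y=\tau\big(\mathbf H_y-n^{-1/2}\mathbf 1\big).$$
Each $\mathbf h_y$ has coordinate sum zero and $\|\mathbf h_y\|_\infty\le1/8$. Also $\sum_y\mathbf h_y=\mathbf 0$.

Let $\mathbf C$ leave labels outside $\mathcal Z$ unchanged. On $\mathcal Z$, let it have the symmetric block $\mathbf C_0$ with rows $(\mathbf 1+\mathbf h_y)/n$. Then
$$\mathbf H\mathbf C_0=\tau\mathbf I+c_0\mathbf 1\mathbf 1^\top,\qquad c_0=n^{-1/2}-\tau/n\in(0,1). \tag{14}$$
The right side is positive definite, so $\mathbf C$ is invertible.

*Proof of (i).* Put $\mathbf d=\mathbf C^\top\mathbf x$. Outside $\mathcal Z$ we have $\mathbf d=\mathbf x$. On $\mathcal Z$, identity (14) and $\mathbf 1\cdot\mathbf x_{\mathcal Z}=\mathbf 1\cdot\mathbf d_{\mathcal Z}$ give $\|\mathbf x_{\mathcal Z}\|_\infty\le2\|\mathbf d_{\mathcal Z}\|_1/\tau$. The quantity in (i) is therefore at most
$$\frac2\tau\|\mathbf d\|_1\le\frac2\tau\sqrt{2\epsilon}=8\sqrt{k/n}.$$

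*Proof of (ii).* For $\mathbf h\in[-1,1]^{\mathcal Z}$ with coordinate sum zero, define
$$\Phi(\mathbf h)=\inf_{\mathbf u}\frac1n\sum_{z\in\mathcal Z}(1+h_z)\psi(z,\mathbf u),\qquad S(\mathbf h)=\Phi(\mathbf 0)-\frac{\Phi(\mathbf h)+\Phi(-\mathbf h)}2.$$
The function $\Phi$ is finite and concave. Choose a supergradient $\boldsymbol\xi$ at the relative interior point $\mathbf 0$, and put
$$R(\mathbf h)=\Phi(\mathbf 0)+\boldsymbol\xi\cdot\mathbf h-\Phi(\mathbf h).$$
Then $R$ is convex and nonnegative, and $R(\mathbf h)\le R(\mathbf h)+R(-\mathbf h)=2S(\mathbf h)$.

*Step 1: the scale bounds $S$.* Suppose $\psi$ is mixable. Given scores $\mathbf u_+$ and $\mathbf u_-$, mix them with equal weights to obtain $\mathbf u$. Jensen's inequality and $\ln(1+w)\le w$ give
$$\psi(z,\mathbf u)\le\sum_\pm\frac{1\pm h_z}2\big[\psi(z,\mathbf u_\pm)+\ln(1\pm h_z)\big]\le\sum_\pm\frac{1\pm h_z}2\psi(z,\mathbf u_\pm)+h_z^2.$$
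Averaging over $z$ and taking infima yields
$$S(\mathbf h)\le\|\mathbf h\|_2^2/n. \tag{15}$$
If instead $\psi$ takes values in $[0,1]$, then $S(\mathbf h)\le\|\mathbf h\|_1/n\le(\|\mathbf h\|_2^2/n)^{1/2}$.

*Step 2: $S$ vanishes on a subspace of small codimension.* Extend each $\psi(z,\cdot)$ by $+\infty$ outside $\mathcal U\subseteq\mathbb R^k$. For proper convex functions whose domains share a relative interior point, the conjugate of their sum is the infimal convolution of their conjugates, with the infimum attained [22, Theorem 16.4]. Applying this at the origin gives $\mathbf w_z\in\mathbb R^k$ and $e_z\in\mathbb R$ with
$$\psi(z,\mathbf u)\ge e_z+\mathbf w_z\cdot\mathbf u,\qquad\sum_z\mathbf w_z=\mathbf 0,\qquad\frac1n\sum_ze_z=\Phi(\mathbf 0).$$
Let $V\subseteq\mathbb R^{\mathcal Z}$ be spanned by the $k$ coordinate functions of $z\mapsto\mathbf w_z$. Then $V\perp\mathbf 1$. If $\mathbf h\perp V$, then $\Phi(\pm\mathbf h)\ge\frac1n\sum_z(1\pm h_z)e_z$. Hence $S(\mathbf h)\le0$, and so $R(\mathbf h)=0$.

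*Step 3: averaging over labels.* Let $\mathbf h'_y=P_V\mathbf h_y=\tau P_V\mathbf H_y$, where $P_V$ is the orthogonal projection, and let $\mathbf h''_y=\mathbf h_y-\mathbf h'_y$. Both have coordinate sum zero. Moreover, $\|\mathbf h'_y\|_\infty\le\tau\sqrt n=1/8$ and $\|\mathbf h''_y\|_\infty\le1/4$. By convexity and Step 2,
$$R(\mathbf h_y)\le\tfrac12R(2\mathbf h'_y)+\tfrac12R(2\mathbf h''_y)\le S(2\mathbf h'_y).$$
The vectors $\mathbf H_y/\sqrt n$ form an orthonormal basis, so $\frac1n\sum_y\|\mathbf h'_y\|_2^2=\tau^2\dim V\le\tau^2k$. By (15), the infimum of the surrogate regret over constant score functions is
$$\Phi(\mathbf 0)-\frac1n\sum_y\Phi(\mathbf h_y)=\frac1n\sum_yR(\mathbf h_y)\le\frac{4\tau^2k}{n}=\frac\epsilon2.$$
In the bounded case, the same computation with Jensen's inequality gives $\sqrt{\epsilon/2}$. A score sufficiently close to the infimum proves (ii). $\square$

Whatever the decoder, a constant score gives a prediction independent of $Y$. It remains to choose instances where such predictions are poor and $\omega(\epsilon)$ is small.

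**Lower bound in part (b).** Let $n$ be the largest power of $4$ not exceeding $N$. The assumption on $k$ gives $n\ge4$ and $k\le\beta^2n$. Take an $n\times n$ matrix $\mathbf M$ of rank at most $r$, with unit diagonal and other entries in $[-\beta,\beta]$. Let $\mathcal Y=\mathcal Z$ have $n$ labels, and put $\ell_{y,\widehat y}=1-M_{y,\widehat y}$. This is a nonnegative rank-$r$ loss.

By Lemma 10(i) and $\|\mathbf x\|_1\le2$,
$$\omega(\epsilon)\le2\big(8\sqrt{k/n}+2\beta\big)\le20\beta.$$
The distribution in Lemma 10(ii) has Bayes error zero. Every constant prediction has error at least $1-\beta-1/n\ge1/4$. Hence $\Gamma_k(\mathbf L)\ge1/(80\beta)$.

**Lower bound in part (a).** Put $T=\ln(16ks^3)$, and first suppose $T\le s/8$. Choose a power of $4$ with $ks^3\le n<4ks^3$, and set
$$\beta=\sqrt{2\ln(4n)/s}\le1/2,\qquad\mathrm{cor}(y,\widehat y)=1-2\ell^{\mathrm{Ham}}_{y,\widehat y}.$$
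We claim that there is a set $\mathcal Z$ of $n$ labels such that, for every $\widehat y\in\{0,1\}^s$, fewer than $s$ members of $\mathcal Z$ have $|\mathrm{cor}(y,\widehat y)|>\beta$.

Draw $n$ labels independently and uniformly. Fix $\widehat y$, a set of $s$ indices, and a sign for each index. The signed sum of the corresponding correlations is $1/s$ times a sum of $s^2$ independent uniform signs. By Hoeffding's inequality [8], it exceeds $s\beta$ with probability at most $e^{-s^2\beta^2/2}=(4n)^{-s}$. A union bound gives failure probability at most
$$4^s\binom ns(4n)^{-s}\le\frac1{s!}\le\frac12.$$
The probability of a repeated label is at most $n^22^{-s-1}<1/2$, since $n\le e^{s/8}$. The claim follows.

Apply Lemma 10 to this set. For $\mathbf x$ as in (i) and any $\widehat y$,
$$\Big|\sum_yx_y\,\mathrm{cor}(y,\widehat y)\Big|\le2\beta+\|\mathbf x_{\mathcal Y\setminus\mathcal Z}\|_1+s\|\mathbf x_{\mathcal Z}\|_\infty\le2\beta+\frac8{\sqrt s}.$$
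A difference of Hamming losses is half a difference of correlations. Thus $\omega(\epsilon)\le11\sqrt{T/s}$. On the distribution in (ii), every constant prediction has regret at least $(1-\beta-s/n)/2\ge1/8$. Hence $\Gamma_k\ge\frac1{88}\sqrt{s/T}$.

If $T>s/8$, the claimed bound is below $1/4$, so it suffices to show $\Gamma_k\ge1/4$. Take $\mathbf C$ with identical rows, and $X=Y$ uniform on $\{\mathbf 0,\mathbf 1\}$. Constant scores have arbitrarily small surrogate regret and Hamming regret $1/2$, while $\omega\le2$.

Finally, $T=O(\ln k)$ when $k\ge s^2\ge4$. $\square$

## C Supplement to Section 6

**Proof of Theorem 7.** We use the factorization from [29, 30]. For $1\le j\le s$ and $1\le l\le K$, it has $t_{\widehat y}=1$ and
$$a_{0,y}=\mathbf 1(y=\mathbf 0),\quad a_{jl,y}=y_j\mathbf 1(|y|=l),\quad b_{0,\widehat y}=-\mathbf 1(\widehat y=\mathbf 0),\quad b_{jl,\widehat y}=-\frac{2\widehat y_j}{l+|\widehat y|}.$$
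Let $o_i(z)\in\{0,1\}$ indicate whether $z$ has an active tag in group $i$. The noise preserves every $o_i$, and hence preserves $|z|$. For a tag $j$ in group $i$,
$$\mathbf E[\widetilde Y_j\mid y]=\lambda_iy_j+\frac{\sigma_i}{n_i-1}o_i(y).$$
Therefore
$$w_j(z)=\frac1{\lambda_i}\Big(z_j-\frac{\sigma_i}{n_i-1}o_i(z)\Big)$$
is unbiased for $y_j$, and $|w_j(z)|\le o_i(z)/\lambda$.

Set $\widetilde a_{0,z}=\mathbf 1(z=\mathbf 0)$ and $\widetilde a_{jl,z}=w_j(z)\mathbf 1(|z|=l)$. Then $\widetilde{\mathbf A}\mathbf C^\top=\mathbf A$. Since $\widehat y$ has at most one tag per group, for $z\ne\mathbf 0$ we get
$$|\mathbf b_{\widehat y}\cdot\widetilde{\mathbf a}_z|=\frac{2\big|\sum_j\widehat y_jw_j(z)\big|}{|z|+|\widehat y|}\le\frac{2\min(|z|,|\widehat y|)}{\lambda(|z|+|\widehat y|)}\le\frac1\lambda.$$
For $z=\mathbf 0$ the left side is at most $1\le1/\lambda$. So $\rho=1/\lambda$ is admissible. The excess error bound follows from (2) and the comparator version of Theorem 3, with $\epsilon=d/m$.

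For the lower bound, take the two single-tag labels from a group of size two attaining $\lambda$. Let $\boldsymbol\eta_\pm$ give them probabilities $(1\pm\theta)/2$ and $(1\mp\theta)/2$. The noisy distributions have $\Delta=2\theta^2\lambda^2$.

No admissible prediction contains both tags. Every prediction therefore has $F_1$-score at most $1/2$ on average over $\boldsymbol\eta_+$ and $\boldsymbol\eta_-$. Under each of them, a score of $(1+\theta)/2$ is attainable. The two regrets thus sum to at least $\theta$. Apply Lemma 9 with $\gamma=\theta=\min\{1,\lambda^{-1}\sqrt{d/(8m)}\}$. $\square$

## D Limitations

Unlike NCOC, our surrogates depend on a target accuracy $\epsilon$, use constrained scores, and have randomized decoders. Section 5 gives the cost of derandomization. The noise matrix must be known. For a general matrix, computing a code from (10) is a convex problem with $|\mathcal Y|$ variables, so low dimension does not by itself give a fast algorithm.

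Theorem 6 limits regret transfer bounds; it does not assert that a particular training procedure returns the bad score function. Two quantitative gaps remain: a factor $\sqrt{\ln s}$ for Hamming loss at $k=s$, and the factor $K$ in Theorem 5(b). We report no experiments.
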